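\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tick}{\mathit{tick}}
\newcommand{\COM}{\mathbf{COM}}
\newcommand{\WIRE}{\mathbf{WIRE}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\midd}{\mathsf{mid}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\blank}{\mathsf{blank}}
\newcommand{\sleep}{\mathsf{sleep}}
\newcommand{\rest}{\mathsf{rest}}
\newcommand{\wait}{\mathsf{wait}}

\begin{document}

\title{\LARGE \bf The Decidability Boundary of Distributed Nonblocking
Control of Timed Discrete-Event Systems over Wires and Lossy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

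\begin{abstract}
This paper determines the networks on which safe and nonblocking distributed
supervisors can be synthesized for timed discrete-event systems (DESs).
The subsystems share only a clock, the specification is a set of legal global
states, and controllable events are locally observable. A link is either a
wire, which reports all observable events at once, or a FIFO channel with
bounded delay that may lose any message. The events sent over each channel are
part of the input, and the memory of the supervisors is unrestricted.
The audience of a subsystem is the set of supervisors that observe it directly
or by wire. We prove that synthesis is decidable if and only if any two
audiences are nested or disjoint, and the sender of each channel belongs to
every audience that contains the receiver. In this case, finite-state
supervisors suffice and can be computed. In particular, synthesis is decidable
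for two isolated subsystems, and a single one-way lossy channel between them
makes it undecidable. The algorithm rests on a normal form that holds on every
such network: a supervisor only needs to remember whether its messages have
matched an expected pattern. A manufacturing cell illustrates the results.
\end{abstract}

\section{Introduction}

A central task of supervisory control theory \cite{rw87} is synthesis. When a
specification cannot be achieved exactly, one computes a supervisor that stays
within it and keeps the system nonblocking. For decentralized supervisors,
exact achievability is well understood \cite{rudie92}, but nonblocking
synthesis is undecidable in general \cite{tripakisIPL,thistle05}.
It is therefore important to know which plant structures and communication
networks make synthesis possible. Delayed communication between supervisors was
studied in \cite{tripakisTAC,hiraishi09}, and methods for synthesizing a single
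supervisor connected to its plant through a network are given in
\cite{rashidinejad21,lin21}.

Hou and Li \cite{houli23} proposed a distributed model based on timed DESs
\cite{brandin94}. Its subsystems are independent except for a common clock, and
its supervisors are connected, in an arbitrary topology, by channels that delay
and lose messages. They characterized the specifications that can be achieved
exactly. Their conditions fail whenever the legality of an action depends on a
message that may not have arrived, even if waiting for that message would be
safe and nonblocking. This leaves the synthesis question: can one decide
whether \emph{any} safe and nonblocking supervisors exist?

The closest answers come from reactive synthesis. With reliable synchronous
links and general temporal specifications, synthesis is decidable when the
processes are linearly ordered by their information, and undecidable in the
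presence of an information fork \cite{pr90,kv01,fs05}. The order may change
during a run \cite{bmv18}, and local specifications admit some further
architectures \cite{mt01}. Unreliable links have been classified for two
processes and linear-time specifications, with acknowledgments in
\cite{berard22} and with at least one delivery per round in \cite{bollig26}.
Undecidability can also be caused by the rule that fuses local decisions
\cite{yin26}.

These results do not cover the combination of nonblockingness with channels
that may lose everything. Such a channel is useless for safety, because the
supervisors must also be safe when nothing arrives. It is useful for
nonblockingness, because a task may be completed once a message does arrive.
Moreover, the sender does not know what has arrived. Hence a lossy channel
destroys the linear order of information on which the classical algorithms
depend.

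This paper classifies all networks built from lossy channels and instantaneous
wires. We consider the plants and state specifications of \cite{houli23}, assume
that controllable events are locally observable, and let the transmitted events
be part of the input. There are three contributions.
\begin{enumerate}
\item We prove a normal form for nonblocking supervisors on any such network.
Past messages enter a decision through one bit only
(Theorem~\ref{thm:normal}).
\item We prove that one one-way lossy channel between two otherwise isolated
subsystems makes synthesis undecidable (Theorem~\ref{thm:channel}). Unlike in
\cite{pr90,tripakisIPL,thistle05}, the problem is decidable without
communication. Unlike in \cite{berard22,bollig26}, it is also decidable if only
safety is required.
\item We give a necessary and sufficient condition for decidability, for any
number of supervisors (Theorem~\ref{thm:main}). The decidable networks may
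contain both lossy channels and information forks.
\end{enumerate}
Two ingredients adapt known ideas. The replacement of histories by boundedly
many representatives follows the homomorphic reduction of knowledge structures
in \cite{bkp11}; see also \cite{bollig26}. The treatment of overlapping
audiences is a fork argument in the tradition of \cite{pr90,fs05}. The main new
arguments are those that concern the lossy channels.

Section II fixes the notation, and Section III describes the networks and the
synthesis problem. Section IV presents the results and an application.
Section V concludes. The proofs are collected in the Appendix.

\section{Preliminaries}

Let $\mathcal{A}=\{1,\ldots,n\}$ be the set of \emph{sites}. Site $i$ has a
supervisor and a subsystem $G_i$, which is a finite deterministic automaton
over $\Sigma_i\cup\{\tick\}$. The sets $\Sigma_i$ are pairwise disjoint, and
$\tick$ stands for one unit of time. The plant is the accessible part of the
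parallel composition,
\[
G=G_1\parallel\cdots\parallel G_n=(Q,\tilde\Sigma,\delta,q_0,Q_m),
\]
where a state is marked if all its components are. Its generated and marked
languages are $\Lg(G)$ and $\Lg_m(G)$. \emph{Round} $t$ of a string is the part
between its $t$th and $(t+1)$st ticks.

The controllable and observable events of site $i$ form the sets
$\Sigma_{c,i},\Sigma_{o,i}\subseteq\Sigma_i$. The set
$\Sigma_{for}\subseteq\tilde\Sigma\setminus\{\tick\}$ contains the forcible
events, which can pre-empt $\tick$. We assume the following throughout.
\begin{itemize}
\item[(A1)] Every cycle of $G$ contains $\tick$.
\item[(A2)] At every state, $\tick$ or a forcible event is active.
\item[(A3)] $\Sigma_{c,i}\subseteq\Sigma_{o,i}$ for all $i\in\mathcal A$.
\end{itemize}
Assumptions (A1) and (A2) are made in \cite{houli23}, while (A3) is additional.
By (A1), a round contains at most $B=|Q|$ events.

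A \emph{command} of supervisor $j$ is a subset of
$C_j=\Sigma_{c,j}\cup\{\tick\}$. It disables the other events of $C_j$. A tuple
of commands, one for each supervisor, is \emph{live} at $q\in Q$ if some event
of $\Sigma_{for}\cup\{\tick\}$ is active at $q$ and is disabled by none of
them. Enlarging commands preserves liveness. The specification is a
subautomaton $H\sqsubseteq G$, given by its set $Q_H\subseteq Q$ of \emph{legal}
states.

\section{Modeling the networked control system}

\subsection{Wires and channels}

\begin{definition}
A network $\mathcal N$ on $\mathcal A$ consists of two disjoint sets $\WIRE$
and $\COM$ of ordered pairs of distinct sites, and a delay bound $N_{ij}\ge0$
for each $(i,j)\in\COM$. The \emph{audience} of site $i$ is
\[
A_i=\{i\}\cup\{j:(i,j)\in\WIRE\}.
\]
\end{definition}

All supervisors in $A_i$ observe the events of $\Sigma_{o,i}$ as they occur.
Thus supervisor $j$ directly observes
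\[
V_j=\{\tick\}\cup\bigcup_{i:\,j\in A_i}\Sigma_{o,i}.
\]
We write $P_j$ for the natural projection onto $V_j$.

A pair $(i,j)\in\COM$ is a channel as in \cite{houli23}, in which every
message may be lost. It carries a set of events
$\Sigma_{ij}\subseteq\Sigma_{o,i}$. Its configuration is an initially empty
queue of pairs $(\sigma,a)$, where $a$ is the age of the message. The queue
changes as follows.
\begin{enumerate}
\item When $\sigma\in\Sigma_{ij}$ occurs, $(\sigma,0)$ is appended.
\item The head $(\sigma,a)$ may be removed and delivered at any time. This is
the event $f_{ij}(\sigma)$, which only supervisor $j$ observes.
\item Any entry may be lost at any time. Nobody observes this.
\item A $\tick$ increases all ages by one. It can occur only if no age then
exceeds $N_{ij}$.
\end{enumerate}
Let $F_j$ be the set of delivery events of the channels into $j$. Let $N$ be
the largest delay bound, with $N=0$ if there is no channel. The topologies of
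\cite{houli23} are those with $\WIRE=\emptyset$.

\subsection{Communication automaton and synthesis problem}

The communication automaton $\tilde G$ is the product of $G$ and the channels.
We call $\mu\in\Lg(\tilde G)$ a \emph{run}. Its \emph{plant string} $\psi(\mu)$
is its projection onto $\tilde\Sigma$, and its \emph{plant state} is
$\delta(q_0,\psi(\mu))$. The \emph{observation} $\psi_j(\mu)$ of supervisor $j$
is its projection onto $V_j\cup F_j$.

A supervisor is an arbitrary map $S_j:(V_j\cup F_j)^*\to2^{C_j}$. It is
\emph{finite-state} if a finite Moore machine computes it. An observation $o$
\emph{obeys} $S_j$ if $\sigma\in S_j(o')$ for every prefix $o'\sigma$ of $o$
with $\sigma\in C_j$. Since $C_j\subseteq V_j$ by (A3), the closed loop under
$\gamma=[S_1,\ldots,S_n]$ is
\[
\Lg(\tilde G,\gamma)=\{\mu\in\Lg(\tilde G):
(\forall j)\ \psi_j(\mu)\text{ obeys }S_j\}.
\]

\begin{definition}
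The supervisors $\gamma$ are a \emph{solution} if the following conditions hold
for every $\mu\in\Lg(\tilde G,\gamma)$, with plant state $q$.
\begin{enumerate}
\item Admissibility: $(S_j(\psi_j(\mu)))_{j\in\mathcal A}$ is live at $q$.
\item Safety: $q\in Q_H$.
\item Nonblockingness: $\mu$ has an extension in $\Lg(\tilde G,\gamma)$ whose
plant state is marked.
\end{enumerate}
\end{definition}

Admissibility says that $\tick$ is disabled only when a forcible event can
pre-empt it, and that the supervisors never stop the clock. We study the
distributed nonblocking synthesis problem (DNSP) on a fixed network.

\begin{problem}[DNSP$(\mathcal N)$]
Given $G_1,\ldots,G_n$, the sets $\Sigma_{c,i}$, $\Sigma_{o,i}$,
$\Sigma_{for}$ and $\Sigma_{ij}$, and $Q_H$, subject to (A1)--(A3), decide
whether a solution exists.
\end{problem}

\section{Distributed nonblocking supervisor synthesis}

\subsection{Laminarity and domination}

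We need one condition on the wires and one on the channels.

\begin{definition}
A network is \emph{laminar} if any two of its audiences are nested or disjoint.
Site $i$ \emph{dominates} site $j$ if every audience that contains $j$ also
contains $i$.
\end{definition}

Thus $i$ dominates $j$ when supervisor $i$ directly observes every subsystem
that supervisor $j$ directly observes, including $G_j$. Supervisor $i$ still
does not know which messages $j$ has received.

\begin{theorem}\label{thm:main}
DNSP$(\mathcal N)$ is decidable if and only if
\begin{enumerate}
\item $\mathcal N$ is laminar, and
\item $i$ dominates $j$ for every $(i,j)\in\COM$.
\end{enumerate}
If both conditions hold, a finite-state solution can be computed for every
solvable instance. Otherwise the problem is undecidable even when
$\Sigma_{o,i}=\Sigma_i$ for all $i$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:dec} and~\ref{thm:channel} with
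Proposition~\ref{prop:cross} below.
\end{proof}

The delay bounds play no role in the criterion. Without wires all audiences
are singletons, so the network is laminar and no site dominates another.

\begin{corollary}\label{cor:nowire}
If $\WIRE=\emptyset$, then DNSP$(\mathcal N)$ is decidable if and only if
$\COM=\emptyset$.
\end{corollary}

In \cite{houli23}, one may also specify which events can be lost. Making this
choice part of the input only adds instances. Hence synthesis in that model is
undecidable on every topology with at least one channel.

\subsection{A normal form for lossy communication}

We show that a supervisor can determine, from its direct observations alone,
which messages it expects. It then only has to check whether they arrive.

\begin{definition}\label{def:plan}
A \emph{plan} $\Pi$ consists of an infinite set $R\subseteq\mathbb N$ with
$0\in R$ and, for each $j\in\mathcal A$ and $u\in V_j^*$,
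\begin{enumerate}
\item two commands $E_j(u)\subseteq E_j^+(u)\subseteq C_j$;
\item a word $d_j(u)\in F_j^*$ of \emph{expected deliveries}, of length at
most $(N+1)B$.
\end{enumerate}
A \emph{reset} occurs at the beginning of each round $t\in R$. We require
$d_j(u)=\varepsilon$ if fewer than $N$ ticks follow the last reset in $u$.
\end{definition}

Write an observation of supervisor $j$ as
$o=w_0\sigma_1w_1\cdots\sigma_mw_m$, with $\sigma_l\in V_j$ and $w_l\in F_j^*$.
The word $w_l$ lists the deliveries in the \emph{gap} after
$u_l=\sigma_1\cdots\sigma_l$. Call $o$ \emph{confirmed} if $w_l=d_j(u_l)$ for
every gap since the last reset, including $l=m$. The supervisors of the plan
are
\begin{equation}\label{eq:plan}
S_j^\Pi(o)=\begin{cases}
E_j^+(u_m)&\text{if $o$ is confirmed},\\
E_j(u_m)&\text{otherwise}.
\end{cases}
\end{equation}
Their memory of the messages consists of one mismatch bit and a position in
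the word expected for the current gap.

\begin{theorem}\label{thm:normal}
On every network, an instance of DNSP is solvable if and only if the
supervisors (\ref{eq:plan}) of some plan solve it.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

The idea is that each supervisor simulates a given solution as if all new
messages were lost. Between two resets, the supervisors also keep one chosen
path to a marked state available. An event that is enabled only for the sake of
this path can occur only after the expected messages have arrived. Its
occurrence therefore records those messages in the directly observed string.

Under the two conditions of Theorem~\ref{thm:main}, the search for a plan can
be organized along the tree of audiences.

\begin{theorem}\label{thm:dec}
If $\mathcal N$ is laminar and $i$ dominates $j$ for all $(i,j)\in\COM$, then
DNSP$(\mathcal N)$ is decidable, and a finite-state solution can be computed
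whenever a solution exists.
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{remark}\label{rem:chain}
If the audiences form a chain, then the sender of every channel dominates its
receiver. In this case Theorem~\ref{thm:dec} holds for any plant satisfying
(A1)--(A3), whether or not it is a product; see the end of Appendix B. Thus
arbitrary lossy channels can be added to a linear information hierarchy without
losing decidability.
\end{remark}

\subsection{Undecidable networks}

\begin{theorem}\label{thm:channel}
Let $\mathcal N$ be laminar, and let $(i,j)\in\COM$ be such that $i$ does not
dominate $j$. Then DNSP$(\mathcal N)$ is undecidable, even if all events are
locally observable and no other channel carries any event.
\end{theorem}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

The obstacle is that the receiver can always behave as if a message were lost.
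Nonblockingness makes it use the channel eventually, but the supervisors choose
when, and these times can be arbitrarily sparse. So the usual encoding of
neighboring rows of a grid by neighboring times is unavailable. Instead, we
make the sender certify that each row displayed in certain histories of the
receiver supports a shorter row displayed in other histories, which use the
channel later. This produces arbitrarily large pieces of a tiling.

\begin{proposition}\label{prop:cross}
If $\mathcal N$ is not laminar, then DNSP$(\mathcal N)$ is undecidable, even if
all events are locally observable, all states are marked, and no channel
carries any event.
\end{proposition}
\begin{proof}
The proof is given in Appendix D.
\end{proof}

\begin{remark}
Nonblockingness is essential in Theorem~\ref{thm:channel}. If $Q_m=Q$, a
solution remains a solution when every supervisor discards its messages, since
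all of them might have been lost. The channels can then be deleted. By
Theorem~\ref{thm:dec}, this safety problem is decidable on every laminar
network.
\end{remark}

\subsection{Application}

Consider a manufacturing cell with a robot at site 1 and machines at sites 2
and 3. The events of the robot are broadcast by wire, and the machines report
to the robot by radio:
\[
\WIRE=\{(1,2),(1,3)\},\quad \COM=\{(2,1),(3,1)\}.
\]
The audiences are $\{1,2,3\}$, $\{2\}$ and $\{3\}$, and both machines dominate
the robot. Hence DNSP is decidable on this network, although the three
supervisors can have pairwise incomparable information.

A small instance shows that the channels matter. Let $N=1$ and let site 3 have
no events. Machine 2 is busy for an arbitrary time and finishes with an
uncontrollable event $\beta\in\Sigma_{21}$. Afterwards it may repeat $\beta$
once per round. The robot collects the part by a controllable event $\alpha$,
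which is illegal while the machine is busy. A state is marked once the finished
part has been collected, and $\tick$ is always active.

The full legal behavior cannot be achieved, because $\alpha$ becomes legal
before $\beta$ is delivered. Without the channel there is no solution, since
enabling $\alpha$ is always unsafe. With the channel, let $R$ be the set of
even numbers. In odd rounds, put $d_1=f_{21}(\beta)$ and
$E_1^+=\{\tick,\alpha\}$. Let all other expected words be empty and all other
commands be $\{\tick\}$. The supervisors (\ref{eq:plan}) are then a solution.

Theorem~\ref{thm:main} also identifies design changes that rule out a general
synthesis algorithm. Adding a radio channel from machine 2 to machine 3
violates domination. So does replacing the broadcast wires by lossy channels.
Replacing the two radio channels by wires creates the audiences $\{1,2\}$ and
$\{1,3\}$, which violate laminarity.

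\section{Conclusion}

For timed subsystems that share only a clock, with state specifications and
locally observable controllable events, we have classified the networks of
wires and fully lossy channels on which nonblocking synthesis is decidable.
The audiences must be laminar, and the sender of each channel must dominate its
receiver. We have not determined the complexity of the decidable cases. The
classification also leaves out unobservable controllable events, delayed
channels with guaranteed delivery, and channels that must carry all observable
events of the sender. Finally, Theorem~\ref{thm:channel} concerns supervisors
with unrestricted memory. It does not settle whether the existence of a
finite-state solution is decidable on those networks.

\appendix

\subsection{Proof of Theorem \ref{thm:normal}}

An observation $o$ of supervisor $j$ is \emph{feasible} for $x\in\Lg(G)$ if
some run $\mu$ has $\psi(\mu)=x$ and $\psi_j(\mu)=o$. Along a fixed plant string
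the channels evolve independently, and all messages can be lost unobserved.
This gives three facts.
\begin{itemize}
\item[(F1)] If $o_j$ is feasible for $x$ for every $j$, then a single run has
plant string $x$ and observations $o_1,\ldots,o_n$, and ends with empty
channels.
\item[(F2)] If an observation $o$ of supervisor $j$ is feasible for $x$, and
$xy\in\Lg(G)$, then $oP_j(y)$ is feasible for $xy$.
\item[(F3)] Under admissible supervisors, every closed-loop run can be
continued through any number of ticks without deliveries.
\end{itemize}
For (F3), repeatedly lose all messages and execute an event provided by
liveness. By (A1), ticks keep occurring.

Let $\Pi$ be a plan, and split $x\in\Lg(G)$ as $x'x''$ at its last reset. We
say that $j$ is \emph{confirmable} at $x$ if the channels into $j$, started
empty after $x'$, can make exactly the expected deliveries in every gap along
$x''$, including the last one. Define a prefix-closed language $X(\Pi)$ as
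follows. It contains $\varepsilon$. For $x\in X(\Pi)$, it contains $x\sigma$ if
and only if $x\sigma\in\Lg(G)$ and, for each $j$ with $\sigma\in C_j$, either
\begin{itemize}
\item $\sigma\in E_j(P_jx)$, or
\item $\sigma\in E_j^+(P_jx)\setminus E_j(P_jx)$ and $j$ is confirmable at $x$.
\end{itemize}
In the second case, this occurrence of $\sigma$ is \emph{guarded} for $j$.
The plan is \emph{correct} if, for every $x\in X(\Pi)$, the state
$\delta(q_0,x)$ is legal, the tuple $(E_j(P_jx))_j$ is live at that state, and
$x$ is a prefix of a string in $X(\Pi)\cap\Lg_m(G)$.
Theorem~\ref{thm:normal} follows from the next two lemmas.

\begin{lemma}\label{lem:sound}
The supervisors of a correct plan are a solution.
\end{lemma}
\begin{proof}
Suppose that $\psi_j(\mu)$ is confirmed. No delivery is expected until $N$
ticks after the last reset. By then, every message sent before the reset has
left its channel. So all messages delivered to $j$ since the reset were sent
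after it, and $j$ is confirmable at $\psi(\mu)$. By induction,
$\psi(\mu)\in X(\Pi)$ for every closed-loop run $\mu$. This gives safety. It
also gives admissibility, because each command contains the corresponding
$E_j$.

For nonblockingness, use (F3) to extend a given closed-loop run to a reset,
with empty channels. Let $x$ be the resulting plant string, and choose $y$ with
$xy\in X(\Pi)\cap\Lg_m(G)$. Cut $y$ at the resets. In each piece, let the
channels into $j$ behave as follows. Up to the last event of the piece that is
guarded for $j$, they follow a behavior that witnesses confirmability just
before this event. From then on they lose everything. If there is no guarded
event, they lose everything throughout the piece. The channels are then empty
at each reset, and each guarded event is preceded by a confirmed observation.
Every other event of $C_j$ is enabled by $E_j$. Doing this for all $j$ gives a
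closed-loop extension with plant string $xy$.
\end{proof}

\begin{lemma}\label{lem:complete}
Every solvable instance has a correct plan.
\end{lemma}
\begin{proof}
Let $\gamma=[S_1,\ldots,S_n]$ be a solution. We construct reset times
$0=T_0<T_1<\cdots$, the plan, and \emph{simulated observations} $p_j(u)$ for
$u\in V_j^*$. We put $p_j(\varepsilon)=\varepsilon$ and always define
\[
E_j(u)=S_j(p_j(u)).
\]
No $p_j(u)$ will end with a delivery. We maintain the invariant
\begin{equation}\label{eq:inv}
\text{$p_j(P_jx)$ is feasible for $x$ and obeys $S_j$}
\end{equation}
for all $j$ and all $x\in X(\Pi)$. By (F1), such an $x$ is the plant string of
a closed-loop run of $\gamma$ after which the commands are $E_j(P_jx)$. Hence
(\ref{eq:inv}) implies the legality and liveness conditions at $x$. Fix a
sequence $z_0,z_1,\ldots$ in which every string of $\tilde\Sigma^*$ occurs
infinitely often.

\emph{Stage $k$.} Suppose that the plan is defined for the rounds before $T_k$,
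and that (\ref{eq:inv}) holds up to the beginning of round $T_k$. Choose
$x_k\in X(\Pi)$ that ends with the $T_k$th tick, with $x_0=\varepsilon$. If
$z_k$ has fewer than $T_k$ ticks and lies in $X(\Pi)$, choose $x_k$ to extend
$z_k$. Liveness and (A1) make these choices possible.

By (F1), there is a closed-loop run $\nu$ of $\gamma$ with plant string $x_k$,
observations $p_j(P_jx_k)$, and empty channels. Extend it to a closed-loop run
$\nu\pi$ in three parts. First pass $N$ ticks without deliveries. Then reach a
marked state. Finally continue up to one more tick. Let $T_{k+1}$ be the number
of ticks in $\nu\pi$, and put $y_k=\psi(\nu\pi)$.

Let $u\in V_j^*$ have at least $T_k$ and fewer than $T_{k+1}$ ticks. We proceed
by induction on $|u|$. Suppose first that $u$ is a prefix of $P_jy_k$, with
next letter $e$. Let $o_j[u]$ be the prefix of $\psi_j(\nu\pi)$ that precedes
this occurrence of $e$. Let $d_j(u)$ be the longest suffix of $o_j[u]$ in
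$F_j^*$, and put
\[
E_j^+(u)=E_j(u)\cup(\{e\}\cap C_j).
\]
For all other $u$, put $d_j(u)=\varepsilon$ and $E_j^+(u)=E_j(u)$. In both
cases, for $\sigma\in V_j$ define
\[
p_j(u\sigma)=\begin{cases}
o_j[u]\,\sigma&\text{if }\sigma\in E_j^+(u)\setminus E_j(u),\\
p_j(u)\,\sigma&\text{otherwise}.
\end{cases}
\]
The messages delivered in one gap were sent within $N+1$ rounds, so
$|d_j(u)|\le(N+1)B$. The first part of $\pi$ ensures the last requirement of
Definition~\ref{def:plan}.

\emph{The invariant.} Let $x\sigma\in X(\Pi)$, where $x$ ends in a round of
stage $k$, and put $u=P_jx$. If $\sigma$ is not guarded for $j$, then
$\sigma\notin C_j$ or $\sigma\in S_j(p_j(u))$. In this case (\ref{eq:inv})
passes from $x$ to $x\sigma$ by (F2).

If $\sigma$ is guarded for $j$, write $x=x'x''$ at the reset $T_k$. Since $u$
is a prefix of $P_jy_k$, we have $P_jx'=P_jx_k$. Thus $o_j[u]$ consists of
$p_j(P_jx')$, followed by $P_jx''$ with the expected deliveries in its gaps.
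The first part is feasible for $x'$ by (\ref{eq:inv}). After the remaining
messages are lost, confirmability produces the second part along $x''$. Hence
$o_j[u]\sigma$ is feasible for $x\sigma$. It obeys $S_j$ because it is a prefix
of $\psi_j(\nu\pi)$.

\emph{Marked extensions.} The run $\pi$ starts with empty channels. It
therefore witnesses that each $j$ is confirmable before each event of $V_j$ in
$\psi(\pi)$. So $y_k\in X(\Pi)$, and $x_k$ has a marked extension in $X(\Pi)$.
Every $x\in X(\Pi)$ equals $z_k$ for arbitrarily large $k$, and hence is a
prefix of some $x_k$. The plan is correct.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}

We first solve an auxiliary problem that has no channels. A \emph{tree game}
has a finite rooted tree. Its nodes $v$ carry pairwise disjoint finite alphabets
$\Delta_v$, and the alphabet of the root is $\{\tick\}$. Let $U_v$ be the union
of the alphabets of $v$ and its ancestors, and let $P_v$ be the projection onto
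$U_v$. Each node has a finite nonempty set of \emph{choices}. A \emph{strategy}
$\varphi$ gives each node a map $\varphi_v$ from $U_v^*$ to its choices. The
current choice of $v$ after a string $x$ is $\varphi_v(P_vx)$.

Each node $v$ also has a \emph{monitor}. This is a finite deterministic
automaton over $U_v$ with a partial transition function, which may depend on
the current choices of $v$ and its ancestors. Every monitor blocks the
$(B+1)$st consecutive letter other than $\tick$. A \emph{play} is a string that
no monitor blocks. Its \emph{configuration} lists the final monitor states and
the current choices. The game specifies a set of good configurations and two
target sets of configurations. A strategy \emph{wins} if every play has a good
configuration and, for each target set, extends to a play whose configuration
lies in that set.

\begin{lemma}\label{lem:tree}
It is decidable whether a tree game has a winning strategy. If it has one, a
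finite-state winning strategy can be computed.
\end{lemma}
\begin{proof}
Fix a winning strategy $\varphi$. Let $\mathcal H_v^t$ be the set of strings of
$U_v^*$ that end with their $t$th tick and are not blocked at $v$ or at an
ancestor of $v$. Put $\mathcal H_v^0=\{\varepsilon\}$. A family
$(u_v)_v$ with $u_v\in\mathcal H_v^t$ is \emph{coherent} if $P_vu_c=u_v$
whenever $c$ is a child of $v$.

Every coherent family consists of the projections of a play. To see this,
start with the string at the root and treat the nodes from the top down. At a
child $c$ of $v$, insert the $\Delta_c$-letters of $u_c$ at the corresponding
places between the letters of $u_v$. This changes no projection treated
earlier.

\emph{Step 1: Representatives.} Fix $t$. Suppose that the strings in the sets
$\mathcal H_v^t$ have colors from a finite set, and that the color determines
the monitor state. Define types from the leaves upward. The \emph{type} of
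$u\in\mathcal H_v^t$ consists of its color and, for each child $c$, the set of
types of the strings $u'\in\mathcal H_c^t$ with $P_vu'=u$.

Define type-preserving maps $\rho_v^t:\mathcal H_v^t\to\mathcal H_v^t$ from the
root downward. At the root, take the identity. For a child $c$ of $v$, let
$\rho_c^t(u')$ be the lexicographically least string of $\mathcal H_c^t$ that
has the type of $u'$ and projects to $\rho_v^t(P_vu')$. Such a string exists
because $\rho_v^t(P_vu')$ and $P_vu'$ have the same type. These maps preserve
coherence and monitor states. The value $\rho_v^t(u)$ depends only on the types
of $u$ and of its projections to the ancestors of $v$. So the size of each
image has a bound that is computable from the tree and the number of colors.

\emph{Step 2: Colors that protect the targets.} We choose boundary times
$0=t_0<t_1<\cdots$. At a boundary $t_k$, the color is just the monitor state.
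The number of coherent families in the image of $\rho^{t_k}$ then has a
computable bound $M_0$, independent of $k$. For each such family and each
target set, choose a play with these projections, together with an extension
that reaches the target. This gives at most $2M_0$ \emph{witnesses}, which we
number. Choose $t_{k+1}>t_k$ larger than the number of ticks in every witness.

For $t_k<t<t_{k+1}$, the color of $u\in\mathcal H_v^t$ consists of its monitor
state and the numbers of those witnesses whose prefix through the $t$th tick
exists and projects to $u$. Each number is carried by at most one string at
each node. Therefore $\rho^t$ fixes the projections of these prefixes. At all
times, the images have size at most a computable number $M$.

\emph{Step 3: A strategy with bounded memory.} Define $\varphi'$ as follows.
Node $v$ stores a string $r_v$, initially empty, and chooses $\varphi_v(r_v)$.
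It appends each letter of $U_v$ to $r_v$. After the $t$th tick, it replaces
$r_v$ by $\rho_v^t(r_v)$. If this is undefined, it continues arbitrarily.

By induction, after any play of $\varphi'$ the stored strings are the
projections of a play of $\varphi$ with the same configuration. Indeed, the
configuration determines which letters can follow and the next monitor states,
and the replacements preserve coherence and monitor states. In particular, all
configurations reached by $\varphi'$ are good.

Fix a target and a play of $\varphi'$. The corresponding play of $\varphi$ has
a continuation to the target. We can follow it under $\varphi'$ until it
reaches the target or executes a tick. By repeating this, we reach the target
or a boundary time. At a boundary, the stored family has a witness for the
target. The continuation given by this witness can be followed to its end,
because the replacements along it change nothing. So $\varphi'$ wins.

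\emph{Step 4: Decision.} At each time and node, number the representatives by
elements of $\{1,\ldots,M\}$. The behavior of $\varphi'$ in one round is given
by a \emph{table}. For each node, number, and tick-free word of length at most
$B$, the table gives the choice and the number that is stored if a tick
follows. There are finitely many tables, and every infinite sequence of tables
defines a strategy. By Step 3, a winning strategy exists if and only if some
sequence of tables wins.

For a given sequence, plays trace paths in a graph with vertices $(t,z)$. Here
$t$ is the round, and $z$ lists the stored numbers, the words read in this
round, and the monitor states. So $z$ ranges over a fixed finite set. The edges
from $(t,z)$ lead to round $t$ or $t+1$. These edges and the configuration
depend only on $z$ and the $t$th table. A set of vertices is a finite tuple of
subsets of $\mathbb N$. Hence reachability, and therefore winning, can be
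expressed in monadic second-order logic over $(\mathbb N,<)$. By B\"uchi's
theorem \cite{buchi62}, satisfiability in this logic is decidable, and a
satisfiable formula has a computable ultimately periodic model. An ultimately
periodic sequence of tables is a finite-state strategy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
We express the existence of a correct plan as a tree game.

\emph{The tree.} Besides the root, there is a node for each distinct audience
$Y$, with alphabet $\bigcup_{i:A_i=Y}\Sigma_{o,i}$. Its parent is the least
audience that strictly contains $Y$, or the root if there is none. This is well
defined by laminarity. Let $v(j)$ be the least audience that contains $j$. The
audiences that contain $j$ are exactly those on the path from $v(j)$ to the
root, so $U_{v(j)}=V_j$. For each site $i$, attach to $v(i)$ a leaf with
alphabet $\Sigma_i\setminus\Sigma_{o,i}$. If $(i,j)\in\COM$, then domination
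implies that $v(j)$ equals $v(i)$ or is an ancestor of it.

\emph{The choices.} The root chooses a bit that says whether the next tick
causes a reset. Node $v$ chooses a triple $(E_j,E_j^+,d_j)$ for each $j$ with
$v(j)=v$.

\emph{The monitors.} Besides the counters that bound the length of a round, we
use the following automata. Those placed at the same node run in parallel.
\begin{itemize}
\item The root counts the ticks since the last reset, up to $N$.
\item The leaf of site $i$ runs $G_i$ and ignores the events of other sites.
\item Node $v(j)$ blocks the events of $C_j\setminus E_j^+$.
\item For $(i,j)\in\COM$, node $v(i)$ maintains a set $Z$ of configurations of
this channel.
\end{itemize}
At each reset, $Z$ contains just the empty queue. An event
$\sigma\in\Sigma_{ij}$ is appended to every queue in $Z$. On an event
$\sigma\in V_j$, let $Z'$ be the set of queues obtainable from $Z$ by losses and
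by exactly those deliveries of $d_j$ that belong to this channel. The monitor
blocks if $\sigma\in C_j\setminus E_j$ and $Z'=\emptyset$. Otherwise it
replaces $Z$ by $Z'$. If $\sigma=\tick$, it then increases the ages and
discards the queues that exceed $N_{ij}$. Note that
$\Sigma_{ij}\cap V_j=\emptyset$, since $(i,j)\notin\WIRE$. This monitor is
allowed at $v(i)$, because that node reads $\Sigma_{ij}\cup V_j$ and has access
to the choices of $v(j)$ and the root.

A gap contains no tick. Its deliveries and losses can therefore be postponed to
its end, where the deliveries of different channels can be interleaved in any
order. Consequently, $j$ is confirmable exactly when $Z'\ne\emptyset$ for every
channel into $j$. So the plays are exactly the strings of $X(\Pi)$, where $\Pi$
is given by the choices.

\emph{The objective.} A configuration is good if the plant state is legal,
$(E_j)_j$ is live at that state, and all $d_j$ are empty whenever the root
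counter is less than $N$. The first target is that the plant state is marked.
The second is that the root announces a reset.

A correct plan gives a winning strategy. In particular, the second target is
reachable because $R$ is infinite and plays extend through any number of ticks,
by liveness and (A1). Conversely, under a winning strategy plays extend through
any number of ticks, so the second target forces infinitely many resets. The
requirement $d_j(u)=\varepsilon$ of Definition~\ref{def:plan} holds on
projections of plays, and imposing it elsewhere changes no play. We thus obtain
a correct plan.

Lemmas~\ref{lem:sound}--\ref{lem:tree} now give decidability. To implement
(\ref{eq:plan}), supervisor $j$ runs the finite-state strategies of the root and
of $v(j)$, together with the root counter. In addition it stores a bit and a
position in $d_j$. It is therefore finite-state.
\end{proof}

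To justify Remark~\ref{rem:chain}, suppose that the audiences form a chain. If
$(i,j)\in\COM$ and $j\in A_k$, then $j\notin A_i$ forces $A_i\subseteq A_k$.
So $i$ dominates $j$. Replace the leaves by one leaf below the least audience,
which carries all unobservable events and runs $G$. The rest of the proof is
unchanged, and Appendix A does not use the product structure of $G$.

\subsection{Proof of Theorem \ref{thm:channel}}

Both reductions use \emph{slotted} plants. Such a plant is a product of finite
modules, each placed at a site. A site without modules has one marked state
with a $\tick$ loop. Time is divided into \emph{steps} $0,1,\ldots$, and each
step into a fixed number of \emph{slots}. A slot belongs to one module. It
consists of one event from a nonempty menu of that module, followed by $N+1$
ticks. The module does not offer $\tick$ until the event has occurred. All
modules count ticks to recognize their slots.

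All events other than $\tick$ are observable and forcible, and each menu is
entirely controllable or entirely uncontrollable. Thus (A1)--(A3) hold. At each
state, either only $\tick$ or only one menu is active. Admissibility therefore
means that an active $\tick$ is never disabled and that some event of each
active menu is enabled. Every message is delivered or lost within the slot in
which it is sent.

We reduce from the domino problem. It is undecidable whether a finite set of
Wang tiles can tile the plane \cite{berger66}. By compactness, a tiling of the
plane exists if arbitrarily large squares can be tiled.

\subsubsection{The sites}
There is a site $k$ with $j\in A_k$ and $i\notin A_k$. If $i\notin A_j$, we
take $k=j$. Since $j\notin A_i$, laminarity gives $A_i\cap A_k=\emptyset$.
If $k\ne j$, then $A_j$ meets $A_k$ and contains $i$, so $A_k\subseteq A_j$.
In either case, supervisors $j$ and $k$ observe each other's sites, neither of
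them directly observes site $i$, and supervisor $i$ does not observe site $k$.
We place a \emph{checker} at $i$, a \emph{gate} at $j$, and a \emph{display} at
$k$. Supervisor $i$ may or may not observe the gate.

\subsubsection{The instance}
Colors are elements of $\mathbb Z_6$. Put $Y=\mathbb Z_6\cup\{\bot\}$. A
\emph{symbol} is either $\blank$ or a pair $(\beta,p)$, where $\beta$ is a tile
and $p\in\{\first,\midd,\last\}$ is a \emph{tag}. A step has six slots.
\begin{enumerate}
\item Checker, uncontrollable. In step 0 it permanently becomes either a
\emph{beacon} of some color, or an \emph{inspector} with an offset
$b\in\{0,3\}$. An inspector starts in phase 1. In each later step, an inspector
in phase $r<6$ stays there or moves to phase $r+1$. In all other cases the event
is a dummy.
\item Checker, uncontrollable. It emits a \emph{signal} $a_c$. For a beacon,
$c$ is its color. For an inspector in phase $r$, $c=b+r \bmod 6$.
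\item Display, uncontrollable. It emits a \emph{prompt} in $Y\cup\{?\}$. The
display is initially \emph{idle}, and $?$ is available only while it is idle.
\item Gate, controllable. It emits a \emph{reply} in $Y$.
\item Display, controllable. After the prompt $?$, it may become permanently
\emph{active}, with any color. From that step on, it shows one symbol in this
slot. An idle display executes a dummy.
\item Checker, controllable. It makes a \emph{claim}.
\end{enumerate}
We put $\Sigma_{ij}=\{a_c:c\in\mathbb Z_6\}$. The other channels carry nothing.

For an inspector with offset $b$, an active display of color $c$ has the
\emph{role} $r\in\{1,\ldots,6\}$ with $c=b+r\bmod 6$. A claim restricts the
symbol of the current step according to the role, as follows.
\begin{itemize}
\item $\sleep$: no restriction.
\item $\rest_1$: role 1 does not show the tag $\first$.
\item $\rest_2$: role 2 does not show the tag $\first$.
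\item $\rest_3$: role 3 shows the tag $\first$.
\item $\wait$: role 1 does not show the tag $\last$.
\item $(\alpha,\beta,p)$, where tile $\beta$ fits on top of tile $\alpha$:
role 2 shows $\blank$ or $(\alpha,\midd)$; roles 4 and 5 show $(\beta,p)$; and
if $p=\first$, role 6 shows $\blank$.
\end{itemize}
A run has only one display, so at most one role is tested in it. The inspector
does not observe which one. A \emph{block} is a sequence of triple claims whose
tags form a word in $\first\,\midd^*\,\last$ and whose tiles $\beta$ match
horizontally. We write $\rest$ for any of the three rest claims.

A state is illegal if it is at the end of a step and one of the following
holds.
\begin{itemize}
\item[(I1)] The prompt is not $?$, and the reply differs from it.
\item[(I2)] The checker is a beacon, and the display is active with a different
color.
\item[(I3)] The checker is an inspector, and its claims so far are not a prefix
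of a word in $\sleep^*(\rest^*\,\wait^*\,\text{block})^\omega$.
\item[(I4)] The checker is an inspector, the display is active, and its symbol
violates the claim.
\end{itemize}
Each module stores the finitely many data of its own that these conditions use.
A state is marked if it is at the end of a step, the display is active, and the
checker is either a beacon or an inspector whose latest claim has the tag
$\last$. This is a conjunction of local conditions, as required.

\subsubsection{A tiling gives a solution}
Let $\tau(t,m)$ be the tile in column $t$ and row $m$ of a tiling. We first fix
a schedule. For $\nu=1,2,\ldots$, consider the tree whose nodes are the
sequences $I_1<\cdots<I_m$ of nonempty intervals of $\{0,\ldots,\nu\}$, ordered
by extension. Here $I<I'$ means $\max I<\min I'$. Traverse these finite trees
one after another in depth-first order, using one step to push each interval
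and one step to pop it. This assigns a stack $I_1<\cdots<I_m$ to each step. The
stack includes the interval that is being pushed or popped.

The gate repeats every prompt in $Y$. To the prompt $?$ it replies $c$ if $a_c$
was delivered in this step, and $\bot$ otherwise. The display becomes active
with color $c$ exactly when $?$ receives the reply $c\ne\bot$. Thus (I1) and
(I2) never hold. A display activated in step $e$ shows the following symbol in
step $t\ge e$. If $e$ lies in no interval of the stack, it shows $\blank$. If
$e\in I_m$, it shows $(\tau(t,m),p)$, where $p$ is $\first$ if $I_m$ is being
pushed, $\last$ if it is being popped, and $\midd$ otherwise.

A beacon always claims $\sleep$, and so does an inspector before phase 6.
Suppose that an inspector reaches phase 6, and let $J_1<\cdots<J_6$ be the
intervals of steps that it spends in the six phases. An active display has role
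$r$ exactly when its activation step lies in $J_r$. The inspector continues to
sleep until a traversal with $\nu\ge\max J_5$ begins.

Call an interval $I$ \emph{critical} if it meets both $J_1$ and $J_2$ and does
not contain $J_3$. A stack has at most one critical interval, since every
critical interval contains $\max J_1$. A critical $I$ satisfies
$\max I<\max J_3$. Therefore, during each stay of $I$ on the stack, the
interval $K=J_4\cup J_5$ is pushed directly onto $I$ exactly once. If $I$ has
height $m$, the inspector claims as follows.
\begin{itemize}
\item From the push of $I$ until just before this push of $K$, it claims
$\wait$. Every interval popped in these steps lies above $I$ and so misses
$J_1$. Hence the claim holds.
\item From this push of $K$ through its pop, it claims
$(\tau(t,m),\tau(t,m+1),p)$ in step $t$, where $p$ is the tag of $K$. These
claims form a block. The intervals below $I$ lie to the left of $J_2$, and
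those above $I$ lie to its right. So role 2 shows $\blank$ or
$(\tau(t,m),\midd)$. Roles 4 and 5 show $(\tau(t,m+1),p)$. When $K$ is pushed
it is on top of the stack, so role 6 shows $\blank$.
\item In all other steps, no critical interval is pushed. The inspector claims
$\rest_1$ if nothing is pushed or the pushed interval misses $J_1$. Otherwise,
it claims $\rest_2$ if that interval misses $J_2$. In the remaining case the
interval contains $J_3$, and it claims $\rest_3$.
\end{itemize}
So (I3) and (I4) never hold. The supervisors always enable $\tick$ and one event
of each controllable menu, so they are admissible.

Every run can be continued so that the display becomes active, by delivering a
signal and prompting $?$. An inspector can be advanced to phase 6. After it
wakes up, it completes a block in every traversal, since
$\{\max J_1,\min J_2\}$ is critical. So the supervisors are nonblocking.

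\subsubsection{A solution gives a tiling}
Fix a solution. In this part, a run means a closed-loop run that consists of
complete steps. Its \emph{transcript} is its sequence of replies. We use two
properties.

\emph{Extension.} Every run can be extended by one step with any prescribed
reply, any available move in slot 1, and no delivery, in such a way that an
idle display stays idle. Indeed, use the desired reply as the prompt.
Admissibility completes the step, and (I1) forces the reply.

\emph{Mixing.} Let $\mu$ and $\mu'$ have the same transcript. Suppose that each
signal delivered in $\mu'$ is also emitted in the same step of $\mu$. Then the
checker events of $\mu$, together with the deliveries and the gate and display
events of $\mu'$, form a run. Indeed, the modules are independent. Supervisor
$i$ has the same observation as in $\mu$, and supervisors $j$ and $k$ have the
same observations as in $\mu'$. The other supervisors control only $\tick$,
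which admissibility does not allow them to disable when it is active.

Fix $m\ge1$. We build finitely many runs along a growing transcript $g$.
Initially, $g$ is any word of length $T_0=1$.

For $q=1,\ldots,3m+3$, do the following. By extension, there is a run with the
current transcript $g$, a beacon of color $q\bmod6$, no deliveries, and an idle
display. By nonblockingness, extend it to a marked run $D_q$. Replace $g$ by
the transcript of $D_q$, whose length we call $T_q$. Then $T_q>T_{q-1}$. By
(I2), the display of $D_q$ has color $q\bmod6$. All deliveries in $D_q$ are
signals of that color, and they occur in the steps $T_{q-1},\ldots,T_q-1$.

For $h=1,\ldots,m$, let inspector $h$ have offset $3(h-1)\bmod6$. For
$2\le r\le6$, let it enter phase $r$ in step $T_{3(h-1)+r-1}$. Then, for
$1\le r\le 6$ and $q=3(h-1)+r$, it emits the signal of color $q\bmod6$ in all
the steps $T_{q-1},\ldots,T_q-1$.

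For $h=m,m-1,\ldots,1$ in turn, use extension to obtain a run of inspector $h$
with the current transcript. Continue it to a marked state, then for one more
step, and then to a marked state again. It has now completed a block that
begins after the end of the current transcript. Replace $g$ by the transcript
of this run. Finally, extend all the constructed runs along the last $g$,
without further deliveries.

By mixing and (I4), from step $T_{3m+3}$ on, every claim of inspector $h$ holds
for the display of $D_{3(h-1)+r}$ in role $r$, for all six roles at once.
Moreover, inspector 1 has a block on steps $s_1,\ldots,s_1'$ with
$s_1\ge T_{3m+3}$, which begins after every other inspector has completed a
block. By (I3), no inspector sleeps from step $s_1$ on.

Suppose that inspector $h<m$ has a block on the steps $s_h,\ldots,s_h'$, with
$s_h\ge s_1$. The displays in its roles 4, 5, 6 are those in roles 1, 2, 3 of
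inspector $h+1$. In step $s_h$, the first two show the tag $\first$ and the
third shows $\blank$. This contradicts every rest claim and every triple claim
of inspector $h+1$, so it claims $\wait$. In step $s_h'$, the first two show the
tag $\last$. This contradicts $\wait$ and every triple claim, so it makes a rest
claim. By (I3), a complete block lies between these two claims. Hence inspector
$h+1$ has a block with
\[
s_h<s_{h+1}<s_{h+1}'<s_h'.
\]
In each step of this inner block, its role 2 shows $(\beta,\midd)$, where
$\beta$ is the upper tile claimed by inspector $h$. Thus the lower tile claimed
by inspector $h+1$ is $\beta$, and its upper tile fits on top of $\beta$.

The upper tiles of the $m$ nested blocks form horizontally matching rows, each
of which fits on the preceding one. Row $h$ has length at least $2(m-h+1)$. For
$m=2l$, the first $l$ rows contain a tiled $l\times l$ square. Since $l$ is
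arbitrary, the plane can be tiled. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:cross}}

A finite automaton over $\Gamma\times\Gamma$ defines a graph on $\Gamma^*$,
whose edges are the accepted pairs of words of equal length. It is undecidable
whether this graph is 2-colorable \cite[Corollary 3.6]{bfm}; the result for
general automatic graphs is credited there to K\"ocher. We may assume that the
edge relation is symmetric.

Choose sites $i,k$ and supervisors $a\in A_i\setminus A_k$,
$b\in A_k\setminus A_i$ and $r\in A_i\cap A_k$. We build a slotted plant in
which all states are marked and no events are transmitted. A step has the
following slots.
\begin{enumerate}
\item A source at $i$ uncontrollably emits the next letter of a word
$u\#^\omega$, with $u\in\Gamma^*$. Its first event also announces a number
$c\in\mathbb Z_3$.
\item A source at $k$ uncontrollably emits the next pair of letters of two words
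$v_0\#^\omega$ and $v_1\#^\omega$, with $|v_0|=|v_1|$, and runs the edge
automaton on $(v_0,v_1)$. Its first event also announces $c'\in\mathbb Z_3$.
\item A referee at $r$ controllably says $\mathsf{ok}$ or $\mathsf{void}$.
\item A speaker at $a$ controllably emits a bit.
\item The source at $k$ uncontrollably emits a bit, called the guess.
\item A decoder at $b$ controllably emits a bit.
\end{enumerate}
Put $h=c-c'$. A step is \emph{consistent} if $h\in\{0,1\}$ and the current
letters of $u\#^\omega$ and $v_h\#^\omega$ agree. If the referee said
$\mathsf{void}$ in an earlier step, everything is legal. Otherwise it must say
$\mathsf{ok}$ exactly when the step is consistent, and a consistent step must
satisfy two further conditions. Before $\#$ appears, the speaker and the
decoder must emit 0. In the first step with $\#$, if $(v_0,v_1)$ is an edge and
the guess equals the bit of the speaker, then the decoder must emit $h$. All
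these are conditions on the global state at the end of a step.

Suppose that $\chi:\Gamma^*\to\{0,1\}$ is a proper coloring. Supervisor $r$
observes both sources and can referee correctly. At the first $\#$, the speaker
emits $\chi(u)$. If $(v_0,v_1)$ is an edge, the decoder emits the unique $l$
for which $\chi(v_l)$ equals the guess. In all other cases they emit 0. This is
a solution.

Conversely, fix a solution, and consider runs whose steps are all consistent.
Up to the speaker's slot in the first step with $\#$, all controllable events
are prescribed. Since supervisor $a$ does not observe site $k$, its observation
at that point depends only on $(u,c)$. Let $\chi(u,c)$ be a bit that it
enables. For every edge $(v_0,v_1)$ and every $c'$, we have
\begin{equation}\label{eq:color}
\chi(v_0,c')\ne\chi(v_1,c'+1).
\end{equation}
Otherwise, take two runs with $(u,c)=(v_0,c')$ and $(u,c)=(v_1,c'+1)$. In both,
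let the source at $k$ behave identically, and let the final speaker bit and
guess equal the common value. Supervisor $b$ does not observe site $i$, so it
has the same observation in both runs. Yet the only legal output of the decoder
is 0 in the first run and 1 in the second. This contradicts admissibility or
safety.

If the graph had a closed walk of odd length, we could traverse it three times,
increasing $c$ by one along each edge. We would return to the same pair $(u,c)$
after an odd number of edges, contradicting (\ref{eq:color}). Hence the graph
is 2-colorable. \hfill$\square$

\end{document}
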